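# Projection Methods on Positive Definite Matrices Admit No Dimension- and Scale-Free Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately a convex feasibility problem can be solved in $N$ rounds of projections when a solution lies within distance $M$ of the starting point. We treat the positive definite $n\times n$ matrices with the affine-invariant metric, in the worst case over $n$ and $M$. Put $R_N=\sqrt{N^N/(N+1)^{N+1}}$. For two sets, a start in one of them, and the sum of the distances as the error, the best possible guarantee is $R_NM$, attained by alternating projections. For countable weighted families and the root mean square distance, it is $R_{2N}M$, attained by the Cimmino algorithm. In Hilbert spaces, both errors can be reduced to $O(M/N)$. For arbitrary families and the largest distance, the remotest-set algorithm is optimal up to a factor $\sqrt{2e}$. The lower bounds cover randomized methods which, in each round, project a fixed finite number of arbitrary points exactly onto all the sets. They require $n$ and $M$ to be large. For two sets, $n\approx\pi\sqrt N$ already gives an asymptotically sharp bound.

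**Keywords:** convex feasibility; Hadamard space; oracle complexity; positive definite matrix; remotest-set algorithm

**MSC:** 47H09; 53C35; 90C25; 90C60

## 1. Introduction

Let $C_\alpha$, $\alpha\in\mathcal A$, be closed convex sets with a common point, and let $P_\alpha$ be the nearest point projection onto $C_\alpha$. The convex feasibility problem [2] is

$$\text{Find } z\in\cap_{\alpha\in\mathcal A}C_\alpha .$$

Zaslavski [1] analyzed the following remotest-set algorithm for infinite families in metric spaces.

*Initialization:* select $x_0$.

*Iterative step:* put $x_{k+1}=P_\alpha x_k$, where $\alpha$ maximizes the length of the step up to a tolerance.

He showed that if a solution lies within distance $M$, then only $O(M^2/\epsilon^2)$ iterates fail to be $\epsilon$-feasible once the tolerances are small. This corresponds to an error of order $M/\sqrt N$ after $N$ steps. The estimate involves neither dimension nor curvature, and it applies in every Hadamard space. In Hilbert spaces the selection rule goes back at least to Bregman [3]; see [4,5] for recent work. For two sets it is the method of alternating projections, studied in Hadamard spaces in [6].

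For positive weights $\lambda_\alpha$ with sum one, there is also the Cimmino algorithm.

*Initialization:* select $x_0$.

*Iterative step:* let $x_{k+1}$ minimize $\sum_\alpha\lambda_\alpha\rho(\cdot,P_\alpha x_k)^2$, where $\rho$ is the metric.

In a Hilbert space one can do much better. Nesterov's extrapolation [7,8] reduces the error for two sets, and the root mean square error for a weighted family, to $O(M/N)$. Extrapolation and reflection also make sense on Hadamard manifolds, and they have been used there [9,10]. The accelerated rates in [9] depend on curvature and distance. It is natural to ask whether some method improves on the estimate of [1] while remaining equally uniform.

Known lower bounds do not answer this question. The Euclidean bound of order $M/\sqrt N$ in [11] uses about $N$ constraints, of which one is disclosed at each step. The Euclidean bounds for two proximal oracles in [12] have order $M/N$. Hamilton and Moitra [13] and Criscitiello and Boumal [14,15] proved that negative curvature obstructs the acceleration of gradient methods, and [14] includes positive definite matrices. However, a projection gives nonlocal information. Moreover, their obstruction is already present in the hyperbolic plane, where one projection solves the two-set problem up to a bounded error (Example 1).

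We prove that no such uniform improvement exists on positive definite matrices, and we find the exact minimax errors. Theorem 1 contains the elementary upper bounds, for which we claim no novelty in Hilbert spaces. There, the worst case of alternating projections was studied in [18], and the product space argument is due to Pierra [19]. The main contributions are the lower bounds, Theorems 2 and 3.

Disclosing a random instance one piece at a time is a standard scheme [11,12]. Our instances are suggested by the fact that symmetric spaces branch along walls at large scales [16]. For two sets they lie near a Coxeter plane of the symmetric group [17]. The geometric estimates we need are proved directly.

## 2. Preliminaries and the First Main Result

A complete geodesic metric space $(X,\rho)$ is a Hadamard space if every geodesic $(x_t)_{t\in[0,1]}$ and every $y\in X$ satisfy

$$\rho(y,x_t)^2\le(1-t)\rho(y,x_0)^2+t\rho(y,x_1)^2-t(1-t)\rho(x_0,x_1)^2.\tag{1}$$

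For a nonempty closed convex set $C\subset X$, the function $\rho(\cdot,C)$ is convex, the projection $P_C$ is well defined, and

$$\rho(z,x)^2\ge\rho(z,P_Cx)^2+\rho(x,P_Cx)^2,\qquad z\in C,\ x\in X.\tag{2}$$

Weighted $\ell^2$-products of Hadamard spaces are Hadamard spaces. See [20,21] for these facts.

Fix $\theta\in X$ and $M>0$. A problem is a family of closed convex sets which have a common point within distance $M$ of $\theta$. We distinguish three classes.

**(P1)** There are two sets, $\theta\in C_0$, and the error of $x$ is $\rho(x,C_0)+\rho(x,C_1)$.

**(P2)** The family is at most countable and has positive weights $\lambda_\alpha$ with sum one. The error is $(\sum_\alpha\lambda_\alpha\rho(x,C_\alpha)^2)^{1/2}$.

**(P3)** The family is arbitrary, and the error is $\sup_\alpha\rho(x,C_\alpha)$.

Let $N,K\ge1$ be integers. A deterministic *$(N,K)$-method* knows $X,\theta,M$, the index set and the weights. In each of $N$ rounds it chooses $K$ points of $X$, as an arbitrary function of the earlier answers, and receives their exact projections onto **all** the sets. It then outputs any point of $X$. A randomized method is a random choice of a deterministic one, such that the error on each problem is measurable.

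Denote by $\mathcal E_j(X,M)$ the infimum, over randomized $(N,K)$-methods, of the supremum of the expected error over the class (P$j$). By averaging, $\mathcal E_j(X,M)\ge a$ whenever some random problem with finitely many values gives every deterministic method a mean error of at least $a$.

Set

$$R_N=\max_{0\le\varphi\le\pi/2}\cos^N\varphi\,\sin\varphi=\sqrt{\frac{N^N}{(N+1)^{N+1}}}.\tag{3}$$

The maximum is attained when $\sin^2\varphi=1/(N+1)$. We have $R_N\ge(e(N+1))^{-1/2}$ and $R_N\sim(eN)^{-1/2}$.

**Theorem 1.** *In every Hadamard space,*

$$\mathcal E_1(X,M)\le R_NM,\qquad \mathcal E_2(X,M)\le R_{2N}M,\qquad \mathcal E_3(X,M)\le M/\sqrt{N+1}.$$

*These guarantees are given, with $K=1$ and $x_0=\theta$, by alternating projections, by the Cimmino algorithm, and, up to its tolerance, by a suitably chosen iterate of the remotest-set algorithm, respectively.*

**Proof.** Let $z$ be a common point with $\rho(\theta,z)\le M$. For a sequence of iterates, put $d_k=\rho(x_k,z)$ and $r_k=\rho(x_{k-1},x_k)$.

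Consider alternating projections, beginning with $P_1$. The error of $x_N$ is $r_{N+1}$. We may assume that $d_0,\dots,d_N>0$. Put $t_k=r_k^2/d_{k-1}^2$. By (2),

$$t_k\le1,\qquad d_k^2\le(1-t_k)d_{k-1}^2.$$

The set onto which $x_k$ is projected contains the segment $[x_{k-1},z]$. Applying (1) to this segment with $t=t_k$, we obtain

$$r_{k+1}^2\le(1-t_k)r_k^2+t_kd_k^2-t_k(1-t_k)d_{k-1}^2=t_kd_k^2.$$

Thus $t_{k+1}\le t_k$, and

$$r_{N+1}^2=t_{N+1}d_N^2\le t_{N+1}(1-t_{N+1})^NM^2\le R_N^2M^2.$$

For (P2), consider the $\ell^2$-product of copies of $X$ with weights $\lambda_\alpha$. One Cimmino step consists of the projection onto $\prod_\alpha C_\alpha$ followed by the projection onto the diagonal. The error is the distance from the diagonal point to $\prod_\alpha C_\alpha$. The preceding estimate, applied to $2N$ projections, gives the second bound.

For (P3), output $x_{k-1}$ if $r_k\le M/\sqrt{N+1}$ for some $k\le N$. Its error is at most $r_k$ plus the tolerance. If there is no such $k$, then (2) gives $d_N^2\le M^2/(N+1)$, and we output $x_N$. □

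**Example 1.** Consider (P1) in a real hyperbolic space of curvature $-1$. The triangle with vertices $\theta$, $P_1\theta$, $z$ is degenerate or has an angle of at least $\pi/2$ at $P_1\theta$. The altitude from such a vertex is at most $\log(1+\sqrt2)$. Since $[\theta,z]\subset C_0$, one projection gives an error smaller than $1$, however large $M$ is.

## 3. The Second Main Result

Let $\mathbb P_n$ be the set of real symmetric positive definite $n\times n$ matrices, with the metric

$$\rho(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$

It is a Hadamard space ([21], Chapter II.10). Each invertible matrix $U$ acts on it by the isometry $A\mapsto UAU^T$. The action is transitive, so the choice of $\theta$ is immaterial. For $\xi\in\mathbb R^n$, let $\exp\xi$ be the diagonal matrix with entries $e^{\xi(p)}$. The map $\exp$ embeds the Euclidean space $\mathbb R^n$ isometrically in $\mathbb P_n$.

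**Theorem 2.** *Let $n\ge3$, $N,K\ge1$, $\eta\in(0,1)$ and*

$$M\ge10^6\eta^{-3}(N+3)^5\sqrt n\,\log(18KN/\eta).\tag{4}$$

*Then*

$$\mathcal E_1(\mathbb P_n,M)\ge\big(\cos^N(\pi/n)\sin(\pi/n)-\eta\big)M.$$

For $n=\lceil\pi\sqrt N\rceil$ and $\eta=1/N$, the right-hand side is $(1-o(1))R_NM$ as $N\to\infty$.

We carry out the construction for $m+1$ sets, since this is needed in Section 4. The indices $i,j$ range over $\{0,\dots,m\}$. Let $a_0,\dots,a_m$ be unit vectors in a Euclidean space and let $\zeta\ge0$. Put

$$c_{ii}=1,\qquad c_{ij}=\langle a_i,a_j\rangle-\zeta\quad(i\ne j),$$

and suppose that all $c_{ij}\ge1/2$. For each $i$, suppose that we are given a unit vector $v_i\in\mathbb R^n$ and a set $\Pi_i$ of mutually disjoint ordered pairs of elements of $\{1,\dots,n\}$, subject to the following assumptions.

**(A1)** $|\langle v_i,v_j\rangle-\langle a_i,a_j\rangle|\le\zeta$ for all $i,j$.

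**(A2)** $v_j(p)-v_j(q)\ge c_{ij}(v_i(p)-v_i(q))>0$ for all $i,j$ and all $(p,q)\in\Pi_i$.

**(A3)** $|\bar v_i|\le\zeta$, where $\bar v_i$ is obtained from $v_i$ by replacing both coordinates in each pair of $\Pi_i$ by their average.

We speak of the *commutative case* if no index occurs both as a first element and as a second element of pairs in $\cup_i\Pi_i$.

Use the rescaled metric $d=\rho/M$, and put

$$\gamma_i(s)=\exp(Msv_i),\qquad\theta=\gamma_0(1),\qquad J=N+1.$$

The geodesics $\gamma_i$ have unit speed for $d$. Fix $h\in(0,1)$, and define

$$b_{1,i}=c_{i0},\qquad b_{k+1,i}=\min_jc_{ij}(b_{k,j}-h).$$

In particular, $b_{k+1,i}\le b_{k,i}-h$. We assume that

$$b_{k,i}\ge h\quad\text{for all } i \text{ and all } k\le J.\tag{5}$$

These numbers approximate

$$\beta_{1,i}=\langle a_i,a_0\rangle,\qquad\beta_{k+1,i}=\min_j\langle a_i,a_j\rangle\beta_{k,j},$$

which describe how close to the origin one gets by $k$ successive projections of $a_0$ onto the lines $\mathbb Ra_i$. Induction gives

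$$b_{k,i}\ge\beta_{k,i}-k(h+\zeta).\tag{6}$$

The first lemma produces random isometries which barely move the part of the configuration already disclosed. Beyond that part, the image of each geodesic is unlikely to approach any point chosen in advance.

**Lemma 1.** *Let $L\ge2$ be an integer. There is a number $\Lambda$, depending only on $n,m,L$, and there are independent random isometries $g_1,\dots,g_J$ of $\mathbb P_n$, each with finitely many values, such that the following properties hold with $\delta=\zeta+\Lambda/M$.*

*(i) If $c_{ij}s\ge b_{k,i}$ for all $i$, then $d(g_k\gamma_j(s),\gamma_j(s))\le\delta$.*

*(ii) For all $k,i$ and every $y\in\mathbb P_n$,*

$$\Pr\{d(y,g_k\gamma_i(b_{k,i}-h/4))<d(y,g_k\gamma_i(b_{k,i}))-\delta\}\le2/L.$$

*In the commutative case one can take $\Lambda=5(m+1)\sqrt n\log(1+L)$.*

**Proof.** Fix $k$. Let $I_{pq}$ denote the matrix units, and set

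$$U_i=I+\sum_{(p,q)\in\Pi_i}e^{Mb_{k,i}(v_i(p)-v_i(q))/2}I_{pq}.$$

Fix $i$ for the moment. Consider the matrices in $\mathbb P_n$ which are block diagonal, with a $2\times2$ block for each pair in $\Pi_i$ and $1\times1$ blocks elsewhere. They form a convex subset. Each $2\times2$ block is uniquely a positive multiple of

$$\begin{pmatrix}1&u\\0&1\end{pmatrix}\begin{pmatrix}w&0\\0&1/w\end{pmatrix}\begin{pmatrix}1&0\\u&1\end{pmatrix},\qquad u\in\mathbb R,\ w>0.$$

With the metric $\rho$, this subset is the $\ell^2$-product of a Euclidean space and at most $n/2$ upper half-planes with coordinates $(u,w)$. Each half-plane carries $\sqrt2$ times the hyperbolic metric. The Euclidean coordinate of $\gamma_i(s)$ is $Ms\bar v_i$.

In the half-plane of the pair $(p,q)$, divide both coordinates by $e^{Mb_{k,i}(v_i(p)-v_i(q))/2}$. This is an isometry. In the new coordinates, $U_i^l$ acts by $(u,w)\mapsto(u+l,w)$ in every half-plane and fixes the Euclidean coordinate.

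If $c_{ij}s\ge b_{k,i}$, then by (A2) the half-plane coordinates of $\gamma_j(s)$ have the form $(0,w)$ with $w\ge1$. The hyperbolic distance from such a point to $(l,w)$ is at most $2\log(1+|l|)$. Therefore

$$d(U_i^l\gamma_j(s),\gamma_j(s))\le2M^{-1}\sqrt n\log(1+|l|),\qquad l\in\mathbb Z.\tag{7}$$

Put $x=\gamma_i(b_{k,i})$, $x'=\gamma_i(b_{k,i}-h/4)$ and $\nu=M^{-1}\sqrt n\log(1+L)$. In each half-plane, $x$ has coordinates $(0,1)$ and $x'$ has coordinates $(0,w)$ with $w\le1$. For distinct $l,l'\in\{1,\dots,L\}$, the midpoint $x''$ of $U_i^lx'$ and $U_i^{l'}x'$ has coordinates

$$\Big(\tfrac12(l+l'),\ \sqrt{\tfrac14(l-l')^2+w^2}\Big)\in[1,L]\times[1/2,L].$$

This point is within hyperbolic distance $3\log(1+L)$ of $(0,1)$. Using (A3) for the Euclidean coordinate, we get

$$d(x'',x)\le3\nu+\zeta.\tag{8}$$

Order the coordinates so that $v_0$ is nonincreasing. By (A2) with $j=0$, all the $U_i$ are then upper unitriangular. Let $\Gamma$ be the free nilpotent group of class $n$ with generators $T_0,\dots,T_m$. It acts on $\mathbb P_n$ through $T_i\mapsto U_i$. Nilpotent groups are amenable, so Følner's criterion ([22], Chapter 4) gives a nonempty finite set $\Phi\subset\Gamma$, depending only on $n,m,L$, such that

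$$|\Phi\setminus\Phi T_i^l|\le|\Phi|/L,\qquad 0\le i\le m,\ 1\le l\le L.\tag{9}$$

Let $g_k$ be the action of a uniformly chosen element of $\Phi$, independently for different $k$. If $W$ is the largest word length in $\Phi$, put

$$\Lambda=\max\{2W\sqrt n,\ 5\sqrt n\log(1+L)\}.$$

The displacement of a point is subadditive under composition of isometries. Hence (7), with $l=\pm1$, implies (i).

In the commutative case the $U_i$ commute, and we take instead $\Gamma=\mathbb Z^{m+1}$ and $\Phi=\{1,\dots,L^2\}^{m+1}$. Then (9) holds, and (7) gives (i) with the stated $\Lambda$. In both cases, $\delta\ge5\nu+\zeta$.

To prove (ii), call $\phi\in\Gamma$ *bad* if $d(y,\phi x')<d(y,\phi x)-\delta$. Suppose that $\phi T_i^l$ and $\phi T_i^{l'}$ are both bad, where $1\le l<l'\le L$. Convexity of the distance and (7) give

$$d(y,\phi x'')<d(y,\phi x)+2\nu-\delta,$$

contrary to (8). Consequently, the set $\mathcal B$ of bad elements satisfies $\sum_{l=1}^L|\mathcal B\cap\Phi T_i^l|\le|\Phi|$. By (9), $|\mathcal B\cap\Phi|\le2|\Phi|/L$. □

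Put $G_k=g_1\cdots g_k$, $G=G_J$ and $\Delta=J\delta$. From now on, assume that

$$\delta\le10^{-4}h^3J^{-2}.\tag{10}$$

Property (i) applies to $\theta$ and to $\gamma_i(2)$ at every stage. It applies to $\gamma_i(s)$ at every stage after $k$ if $s\ge b_{k,i}-h$. Hence

$$d(G\theta,\theta)\le\Delta,\qquad d(G\gamma_i(2),\gamma_i(2))\le\Delta,\tag{11}$$

$$d(G\gamma_i(s),G_k\gamma_i(s))\le\Delta\quad\text{for } s\ge b_{k,i}-h.\tag{12}$$

The segments $S_i=G\gamma_i([0,2])$ cannot serve as our sets, because two exact points determine a whole geodesic. We replace them by slightly tapered convex tubes whose initial parts do not depend on the later isometries.

**Lemma 2.** *For each $i$ there are nonempty closed convex sets $C_i$ and $C_i^k\subset C_i$, $1\le k\le J$, determined by $g_1,\dots,g_J$, with the following properties.*

*(a) $\{x:d(x,S_i)\le h/64\}\subset C_i\subset\{x:d(x,S_i)\le h/8\}$.*

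*(b) $C_i^k$ depends only on $g_1,\dots,g_k$.*

*(c) Every point of $C_i^k$ is within $d$-distance $h/8$ of $G\gamma_i(s)$ for some $s\in[b_{k,i}-h,2]$.*

*(d) The projection of $y$ onto $C_i$ belongs to $C_i^k$ whenever*

$$d(y,G_k\gamma_i(b_{k,i}-h/4))\ge d(y,G_k\gamma_i(b_{k,i}))-\delta.\tag{13}$$

**Proof.** Fix $i$ and write

$$\sigma_k(u)=G_k\gamma_i(2-u),\quad\sigma=\sigma_J,\quad u_k=2-b_{k,i},\quad\tau(x)=d(x,\gamma_i(2)).$$

Then $u_k\ge1$, $u_{k+1}\ge u_k+h$ and $u_J+h\le2$. Put

$$D=D_J=d(\cdot,S_i),\qquad D_k=d(\cdot,\sigma_k([0,u_k+h]))\quad(k<J).$$

If $\sigma(u)$ is the point of $S_i$ nearest to $x$, then (2), (11) and the triangle inequality give

$$\tau(x)-D(x)-\Delta\le u\le\tau(x)+\Delta.\tag{14}$$

Call $k$ *active* at $x$ if $k=J$ or $\tau(x)<u_k+7h/8$. By (12) and (14),

$$|D_k(x)-D(x)|\le\Delta\quad\text{if } k \text{ is active at } x.\tag{15}$$

Put $\mu=h/(128J)$, and define increasing affine functions by

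$$\ell_1(u)=\mu u-h/16,\qquad\ell_{k+1}(u)=\ell_k(u)+\mu(u-u_k-5h/8).$$

The slopes of $\ell=\max_{k\le J}\ell_k$ lie between $\mu$ and $J\mu$. We have $-h/16\le\ell\le-h/32$ on $[0,4]$. The functions $F_k=D_k+\ell_k\circ\tau$ are continuous and convex. Define

$$F(x)=\max\{F_k(x):k\text{ is active at }x\}.$$

By (10), $\mu h/8>2\Delta$. If $k<J$ is active at $x$ and $\tau(x)\ge u_k+3h/4$, then $k+1$ is also active, and (15) gives $F_k(x)<F_{k+1}(x)$. Thus an index stops contributing to the maximum strictly before it stops being active. Near every point, $F$ is therefore the maximum of a fixed subfamily of the $F_k$. Hence $F$ is continuous and locally convex along each geodesic, and so it is convex.

The maximum defining $\ell(\tau(x))$ is attained at the least $k$ with $\tau(x)\le u_k+5h/8$, or at $J$ if there is no such $k$. This index is active. By (15),

$$|F-D-\ell\circ\tau|\le\Delta.\tag{16}$$

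Set

$$C_i=\{F\le0\},\qquad C_i^k=C_i\cap\{\tau\le u_k+h/2\}.$$

Property (a) follows from (16), the bounds on $\ell$, and $\Delta\le h/64$. In particular, $\sigma(u_k)\in C_i^k$. Property (c) follows from (a) and (14).

If $\tau(x)\le u_k+h/2$, then $k$ is active and $\ell_{k'}(\tau(x))\le\ell_k(\tau(x))-\mu h/8$ for all $k'>k$. By (15), only $F_1,\dots,F_k$ can contribute to $F(x)$. The function $\tau$ is not random, so (b) follows.

To prove (d), put $f=d(y,\cdot)$, let $p$ be the projection of $y$ onto $C_i$, and suppose that $\tau(p)>u_k+h/2$. By (12) and (13),

$$f(\sigma(u_k+h/4))\ge f(\sigma(u_k))-3\Delta.$$

Let $\sigma(u)$ be the point of $S_i$ nearest to $p$. By (a) and (14), $u_k+h/4\le u\le 2\le u_k+1$. Convexity of $f\circ\sigma$ gives $f(\sigma(u))\ge f(\sigma(u_k))-12\Delta/h$. Since $F(p)\le0$, (16) yields

$$f(p)\ge f(\sigma(u))-D(p)\ge f(\sigma(u_k))-12\Delta/h+\ell(u_k+h/2)-\Delta.\tag{17}$$

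Now consider the ball with center $\sigma(u_k)$ and radius $r=-\ell(u_k+h/4)-\Delta\in(0,h/16]$. Its points satisfy $\tau\le u_k+h/4$, so by (16) it lies in $C_i$. It does not contain $y$, since otherwise $p=y$ and $\tau(p)\le u_k+h/4$. Therefore $f(p)\le f(\sigma(u_k))-r$. Together with (17), this gives

$$\frac{h^2}{512J}=\frac{\mu h}4\le\ell(u_k+h/2)-\ell(u_k+h/4)\le\frac{14\Delta}h,$$

which contradicts (10). □

By (a), all the $C_i$ contain the ball of radius $h/64$ about $G\gamma_0(0)$. By (11), the center of this ball is within $d$-distance $1+\Delta$ of $\theta$, and $\theta\in C_0$. Thus the sets have a common point within $\rho$-distance $M$ of $\theta$.

**Lemma 3.** *Assume (A1)–(A3), (5) and (10). Apply a deterministic $(N,K)$-method to $C_0,\dots,C_m$, or to a fixed subfamily, and let $y$ be its output. With probability at least $1-2(m+1)(KN+1)/L$, there are numbers $s_0,\dots,s_m$ such that*

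$$b_{J,i}-h\le s_i\le2,\qquad d(P_iy,G\gamma_i(s_i))\le h/8,\qquad i=0,\dots,m.\tag{18}$$

**Proof.** Consider an auxiliary run, in which the queries of round $k$ are answered by projections onto the sets $C_i^k$. Regard its output as the only query of round $J$. By Lemma 2(b) and induction, the queries of round $k$ depend only on $g_1,\dots,g_{k-1}$.

Condition on these isometries. For a query $y'$ of round $k$, apply Lemma 1(ii) to $G_{k-1}^{-1}y'$, where $G_0$ is the identity. For each $i$, inequality (13) fails at $y'$ with probability at most $2/L$. There are $(m+1)(KN+1)$ such events in total.

If none of them occurs, Lemma 2(d) shows that every auxiliary answer is the true projection onto $C_i$. The two runs then coincide, and $P_iy\in C_i^J$ for all $i$. Now (18) follows from Lemma 2(c). □

Suppose that $m=1$ and $\langle a_0,a_1\rangle=\cos\varphi$. By induction, $\{\beta_{k,0},\beta_{k,1}\}=\{\cos^{k-1}\varphi,\cos^k\varphi\}$. If (18) holds, then

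$$d(y,C_0)+d(y,C_1)\ge d(P_0y,P_1y)\ge|s_0v_0-s_1v_1|-h/4 .$$

Since $|s_0v_0-s_1v_1|\ge\max\{s_0,s_1\}\sqrt{1-\langle v_0,v_1\rangle^2}$, inequality (6) gives

$$d(y,C_0)+d(y,C_1)\ge\big(\cos^N\varphi-J(h+\zeta)-h\big)\sqrt{1-\langle v_0,v_1\rangle^2}-h/4.\tag{19}$$

**Proof of Theorem 2.** Put $\varphi=\pi/n$, so that $\cos\varphi\ge1/2$. We may assume that $\eta<\cos^N\varphi\sin\varphi$.

For $l=1,\dots,n-1$, let $(p_l,q_l)$ be the pair $\{l,l+1\}$ with its odd element first. Let $\alpha_l\in\mathbb R^n$ have entry $1$ at $p_l$, entry $-1$ at $q_l$, and zeros elsewhere. Then $\langle\alpha_l,\alpha_{l'}\rangle$ equals $2$ if $l=l'$, equals $1$ if $|l-l'|=1$, and vanishes otherwise. For $i=0,1$, put

$$\Pi_i=\{(p_l,q_l):l\equiv i\ (\mathrm{mod}\ 2)\},\qquad v_i=\sqrt{2/n}\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\sin(l\varphi)\,\alpha_l.$$

We have $\sin((l-1)\varphi)+\sin((l+1)\varphi)=2\cos\varphi\sin(l\varphi)$ and $\sin0=\sin(n\varphi)=0$. Hence

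$$\langle\alpha_l,v_{1-i}\rangle=\cos\varphi\,\langle\alpha_l,v_i\rangle>0\quad\text{for } l\equiv i\ (\mathrm{mod}\ 2).$$

It follows that $\langle v_0,v_1\rangle=\cos\varphi\,|v_0|^2=\cos\varphi\,|v_1|^2$. Also, $|v_0|^2+|v_1|^2=(4/n)\sum_l\sin^2(l\varphi)=2$. Thus $v_0,v_1$ are unit vectors at angle $\varphi$. Assumptions (A1)–(A3) hold with $a_i=v_i$ and $\zeta=0$, and we are in the commutative case.

Take $h=\eta/(2(N+3))$ and $L=\lceil16KN/\eta\rceil$. Since $\cos^{N+1}\varphi\ge\eta/2$, (6) implies (5). Since $\delta=10M^{-1}\sqrt n\log(1+L)$, (4) implies (10). By Lemma 3 and (19), with probability at least $1-\eta/2$ the error of a given deterministic method is at least $(\cos^N\varphi\sin\varphi-\eta/2)M$. Its mean error is therefore at least $(\cos^N\varphi\sin\varphi-\eta)M$. □

## 4. The Third Main Result

We keep the notation of Sections 2 and 3. When the size of the matrices is allowed to grow, the first two bounds of Theorem 1 are exact for every $N$.

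**Theorem 3.** *Let $N\ge1$ and $\eta>0$. There is $n_0$ with the following property. For every $n\ge n_0$ and every $K\ge1$ there is $M_0$ such that, for all $M\ge M_0$,*

$$\mathcal E_1(\mathbb P_n,M)\ge(R_N-\eta)M,\qquad\mathcal E_2(\mathbb P_n,M)\ge(R_{2N}-\eta)M.$$

*Consequently, for all $N,K\ge1$,*

$$\sup_{n,M}\frac{\mathcal E_1(\mathbb P_n,M)}M=R_N,\qquad\sup_{n,M}\frac{\mathcal E_2(\mathbb P_n,M)}M=R_{2N}.$$

We first show that the assumptions of Section 3 can be met for general vectors $a_i$.

**Lemma 4.** *Let $m\ge1$, let $a_0,\dots,a_m\in\mathbb R^{m+1}$ be unit vectors with $\langle a_i,a_j\rangle\ge2/3$, and let $0<\zeta<1/6$. For all sufficiently large $n$, there are $v_i\in\mathbb R^n$ and $\Pi_i$ satisfying (A1)–(A3).*

**Proof.** Let $\omega_1,\omega_2,\dots$ be independent and uniformly distributed on the sphere of radius $\sqrt{m+1}$ in $\mathbb R^{m+1}$. Put

$$v_i(p)=\langle a_i,\omega_p\rangle/Z_i,\qquad Z_i^2=\sum_{p=1}^n\langle a_i,\omega_p\rangle^2.$$

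By the strong law of large numbers, almost surely $Z_i^2/n\to1$ and $\langle v_i,v_j\rangle\to\langle a_i,a_j\rangle$. This gives (A1).

Fix $i$ and put $t=\zeta/2$. Partition the cap $\{\omega:\langle a_i,\omega\rangle\ge t\}$ into finitely many Borel sets $Q$ of diameter at most $t^2$. Let $Q'$ be the mirror image of $Q$ in the hyperplane $a_i^\perp$. For each $Q$, form as many disjoint pairs $(p,q)$ as possible with $p,q\le n$, $\omega_p\in Q$ and $\omega_q\in Q'$. These pairs constitute $\Pi_i$.

For each such pair,

$$\langle a_i,\omega_p-\omega_q\rangle\ge2t,\qquad|\langle a_i,\omega_p+\omega_q\rangle|\le t^2,$$

and the component of $\omega_p-\omega_q$ orthogonal to $a_i$ has norm at most $t^2$. Therefore

$$\langle a_j,\omega_p-\omega_q\rangle\ge(\langle a_i,a_j\rangle-t)\langle a_i,\omega_p-\omega_q\rangle .$$

Since $Z_i/Z_j\to1$, (A2) holds for large $n$.

The sets $Q$ and $Q'$ have equal measure. Almost surely, only $o(n)$ indices with $|\langle a_i,\omega_p\rangle|\ge t$ remain unpaired. Thus all but $o(n)$ coordinates of $Z_i\bar v_i$ have modulus at most $t$, and the others have modulus at most $\sqrt{m+1}$. Hence $\limsup_n|\bar v_i|\le t$, which gives (A3). □

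**Proof of Theorem 3.** In both cases, the parameters are chosen in the following order:

1. Choose $m$ and the vectors $a_i$.
2. Choose a small $h$, and put $\zeta=10^{-5}h^3J^{-2}$.
3. Let $n$ be large enough for Lemma 4.
4. Given $K$, choose $L$ so that the exceptional probability in Lemma 3 is at most $\eta/2$.
5. Let $M\ge M_0=\Lambda/\zeta$.

Then (10) holds. Since $\beta_{k,i}\ge(2/3)^k$, (6) gives (5) for small $h$. It suffices to show that (18) forces an error of at least $(R_N-\eta/2)M$ in the first case and $(R_{2N}-\eta/2)M$ in the second.

For (P1), take $m=1$ and let $a_0,a_1$ make the acute angle $\varphi$ with $\sin^2\varphi=1/(N+1)$. As $h\to0$, the right-hand side of (19) tends to $R_N$, by (A1) and (3). This proves the first bound.

For (P2), let $\psi$ be the acute angle with $\sin^2\psi=1/(2N+1)$. Let $m\ge2$, let $a_0,e_1,\dots,e_m$ be orthonormal, and put

$$a_i=\cos\psi\,a_0+\sin\psi\,e_i,\qquad i=1,\dots,m.$$

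For distinct $i,j\ge1$ we have $\langle a_i,a_j\rangle=\cos^2\psi\ge2/3$. Induction gives

$$\beta_{k,0}=\cos^{2k-2}\psi,\qquad\beta_{k,i}=\cos^{2k-1}\psi\quad(i\ge1).$$

The method is applied to $C_1,\dots,C_m$ with equal weights. The set $C_0$ is used only in the analysis.

Suppose that (18) holds. Below, $o(1)$ denotes quantities which tend to zero as $m\to\infty$ and $h\to0$, with $N$ fixed, uniformly in all the other data. By (6),

$$s_0\ge\cos^{2N}\psi-o(1).$$

Put $s=m^{-1}\sum_{i=1}^ms_i$ and $\bar\xi=m^{-1}\sum_{i=1}^ms_iv_i$. Since $0\le s_i\le2$, (A1) implies that

$$|\bar\xi-s\cos\psi\,v_0|^2\le4/m+16\zeta.\tag{20}$$

The map $\Xi(\xi)=G\exp(M\xi)$ is an isometric embedding for $d$. The point $\Xi(s\cos\psi\,v_0)$ lies in $S_0\subset C_0$. By (2) and (18),

$$d(y,\Xi(s\cos\psi\,v_0))\ge d(P_0y,\Xi(s\cos\psi\,v_0))\ge|s_0-s\cos\psi|-h/8.\tag{21}$$

By (1), the function $\xi\mapsto d(y,\Xi(\xi))^2-|\xi|^2$ is convex. Jensen's inequality, (20) and (21) give

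$$\begin{aligned}
\frac1m\sum_{i=1}^md(y,\Xi(s_iv_i))^2&\ge d(y,\Xi(\bar\xi))^2+\frac1m\sum_{i=1}^ms_i^2-|\bar\xi|^2\\
&\ge(s_0-s\cos\psi)^2+s^2\sin^2\psi-o(1)\\
&\ge s_0^2\sin^2\psi-o(1)\ \ge\ R_{2N}^2-o(1).
\end{aligned}$$

By (18), $d(y,C_i)\ge d(y,\Xi(s_iv_i))-h/8$. Minkowski's inequality now shows that the error is at least $(R_{2N}-o(1))M$. This proves the second bound. The two equalities follow from Theorem 1. □

Theorem 3 has the following consequence for the problem considered in [1].

**Proposition 1.** *For all $N,K\ge1$,*

$$\frac1{\sqrt{e(2N+1)}}\le\sup_{n,M}\frac{\mathcal E_3(\mathbb P_n,M)}M\le\frac1{\sqrt{N+1}}.$$

**Proof.** The largest distance is at least the root mean square distance, so $\mathcal E_3\ge\mathcal E_2$. Apply Theorems 1 and 3. □

The lower bounds also apply to proximal splitting. Consider the minimization of $f_0+f_1$, where $f_0,f_1$ are convex and $1$-Lipschitz and a minimizer lies within distance $M$ of $\theta$. A *proximal $(N,K)$-method* is defined as in Section 2, except that a query is a pair $(y,t)$ with $t>0$. For $i=0,1$, the answer consists of $f_i(y)$ and the minimizer of $f_i+\rho(\cdot,y)^2/(2t)$. In Euclidean spaces of any dimension, such methods achieve the error $O(M/N)$ [12].

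**Proposition 2.** *Under the hypotheses of Theorem 2 or Theorem 3, the lower bound stated there for $\mathcal E_1(\mathbb P_n,M)$ also holds for the worst expected objective error of every randomized proximal $(N,K)$-method on $\mathbb P_n$.*

**Proof.** For a problem of class (P1), take $f_i=\rho(\cdot,C_i)$. The minimum of $f_0+f_1$ is zero, and the objective error is the error in (P1). We have $f_i(x)\ge\max\{0,f_i(y)-\rho(x,y)\}$, with equality on $[y,P_iy]$. Hence the proximal point is the point of this segment at distance $\min\{t,f_i(y)\}$ from $y$. Every answer can thus be computed from $P_0y$ and $P_1y$. □

## 5. Conclusions

On positive definite matrices, among guarantees of the form "error at most $\epsilon M$ for all $n$ and $M$", alternating projections are exactly optimal for (P1) and the Cimmino algorithm is exactly optimal for (P2). The remotest-set algorithm is optimal for (P3) up to the factor $\sqrt{2e}$. In particular, the quadratic iteration count of [1] cannot be improved in this uniform sense by momentum, reflections, randomization, or the evaluation of all the projections at every step. After rescaling the metric, the same worst-case constants hold over the class of all Hadamard manifolds for each fixed $M$.

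Our lower bounds on $\mathbb P_n$ concern large distances, and they do not exclude acceleration near a solution. We have also not determined the best guarantee that is uniform in $M$ when $n$ is fixed and $N$ is much larger than $n^2$.
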